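# Two-sided convergence bounds for GMRES from resolvent norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the residual norms of full GMRES from above and from below, at every step, by the value of an extremal problem whose only datum is the function $z\mapsto\|(zI-A)^{-1}r_0\|$. The $N\times N$ matrix $A$ may be defective or singular, and no eigenvector condition number appears. The two bounds differ by an explicit factor, which measures how close the Krylov space is to losing a dimension. This factor can be large, but for a standard complex Gaussian $r_0$ its mean is at most $2+4N^{3/2}\|A\|/\eta$, where $\eta$ is the distance from $A$ to the derogatory matrices. A matrix-valued version gives a similar factor for arbitrary $r_0$ and extends to derogatory $A$.

For nonderogatory $A$ we deduce that the pseudospectra determine $\|p(A)\|$ for every polynomial $p$, up to the factor $4N^{3/2}\|A\|/\eta$. If $A$ is also nonsingular, then up to factors polynomial in $N$, $\kappa(A)$ and $\|A\|/\eta$, the ideal GMRES curve is given by an obstacle problem, is log-concave, and is unchanged by polynomially small perturbations of $A$.

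**Key words.** GMRES, nonnormal matrices, lower bounds, pseudospectra, distance to uncontrollability

**AMS Subject Classifications.** 65F10, 15A60, 47A10, 31A15

## 1 Introduction

Consider the GMRES method [25] for a linear system

$$Ax=b,\qquad A\in\mathbf C^{N\times N},\quad N\ge2. \tag{1.1}$$

If $A$ is normal, the residual norms are the values of a scalar approximation problem on the spectrum. If $A$ is far from normal, the standard a priori results give upper bounds, with no guarantee that these are close to the truth.

Liesen [18] sought bounds that follow the actual run. His bounds depend on the initial guess, admit singular matrices, and avoid the conditioning of the eigenvectors. Their parameters, however, are read from the run itself, and there is no matching lower bound.

We pursue the same aim with a different datum, the function $\|(zI-A)^{-1}r_0\|$, which needs to be known only up to a factor. There are three main results.

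First, this function determines all residual norms up to one explicit constant (Theorem 5.3). The constant is polynomially bounded on average when $r_0$ is a complex Gaussian vector and $A$ is not too close to a derogatory matrix. With auxiliary vectors and a matrix-valued datum, other residuals and matrices are covered (Corollary 5.6).

Second, the pseudospectra of a nonderogatory matrix determine the norms of all polynomials in it, up to a factor that is linear in the inverse relative distance to the derogatory matrices (Theorem 6.2). This is a quantitative positive answer to a question of Greenbaum and Trefethen [15].

Third, for nonsingular nonderogatory matrices the ideal GMRES curve is a product of nonincreasing reduction factors given by potential theory. Here the error factor also involves $\kappa(A)$ (Theorem 7.2).

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 proves the identity on which all lower bounds rest. Sections 5 to 7 contain the three results, Section 8 gives examples, and Section 9 concludes.

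We assume exact arithmetic. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_1\ge\sigma_2\ge\dots$ for singular values, $\Lambda(A)$ for the spectrum, and $z-A$ for $zI-A$. The polynomials of degree at most $n$ with $p(0)=1$ form the set $\pi_n$, and $K_n(A,r_0):=\mathrm{span}\{r_0,\dots,A^{n-1}r_0\}$. The area element is $d^2z$. A contour integral without a specified path is taken over a large circle.

## 2 The mathematical setting

Let $r_0=b-Ax_0\ne0$. The norm of the $n$th GMRES residual is the distance from $r_0$ to $AK_n(A,r_0)$. Hence

$$\|r_n\|=\min_{p\in\pi_n}\|p(A)r_0\|=\max\{|y^Hr_0|:\ \|y\|\le1,\ y\perp AK_n(A,r_0)\}. \tag{2.1}$$

If $r_n\neq0$, the maximum is attained at $y=r_n/\|r_n\|$. The ideal GMRES value [16] is

$$\psi_n(A):=\min_{p\in\pi_n}\|p(A)\|.$$

**General assumptions.** Let $B\in\mathbf C^{N\times k}$ have first column $r_0$. The main case is $k=1$, $B=r_0$. Let $\mathcal K$ be the smallest $A$-invariant subspace containing the range of $B$, let $d:=\dim\mathcal K$, and let $H$ be the restriction of $A$ to $\mathcal K$. We identify $\mathcal K$ with $\mathbf C^d$ by an orthonormal basis.

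**Definition 2.1** *Suppose that $\mathrm{range}(B)\ne\mathcal K$. We define*

$$\delta(z):=\min\{\|y^H(z-H)\|:\ y\in\mathcal K,\ y^HB=0,\ \|y\|=1\},\qquad \delta:=\min_{z\in\mathbf C}\delta(z),$$

$$\theta(A,B):=\Big(\frac1\pi\int_{|z|\le2\|H\|}\frac{d^2z}{\delta(z)^2}\Big)^{1/2},\qquad C(A,B):=2+\sqrt{d-1}\;\theta(A,B).$$

*If $\mathrm{range}(B)=\mathcal K$, we put $\theta:=0$ and $C:=2$.*

A left eigenvector of $H$ orthogonal to the columns of $B$ would be orthogonal to $\mathcal K$. Thus $\delta>0$, and $C(A,B)$ is always finite. For $k=1$, $\delta$ is the norm of the smallest perturbation of $H$ that lowers the dimension of the Krylov space. It is the distance to uncontrollability (cf. [8]) with $B$ held fixed. Since $\delta\le\delta(0)\le\|H\|$,

$$\theta(A,B)\le\frac{2\|H\|}{\delta},\qquad C(A,B)\le\frac{4\sqrt d\,\|H\|}{\delta}. \tag{2.2}$$

The mean $\theta$ can be exponentially smaller than this bound (Example 8.2).

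For $1\le m<N$ we also define

$$\eta_m:=\min_{z\in\mathbf C}\sigma_{N-m}(z-A),\qquad \eta:=\eta_1. \tag{2.3}$$

Then $\eta_m\le\|A\|$, and $\eta_m$ is the distance from $A$ to the matrices having an eigenvalue of geometric multiplicity greater than $m$. In particular, $\eta>0$ means that $A$ is nonderogatory. A Jordan block has $\eta\ge1/N$ (Example 8.1).

## 3 A review of GMRES convergence results

Let $\mu_n(\Omega):=\inf_{p\in\pi_n}\max_\Omega|p|$. If $A$ has an eigenvector matrix $X$, then [25]

$$\|r_n\|/\|r_0\|\le\psi_n(A)\le\kappa(X)\,\mu_n(\Lambda(A)), \tag{3.1}$$

and clearly $\psi_n(A)\ge\mu_n(\Lambda(A))$. Bounds that include $r_0$ are given in [26], and exact expressions in [19]. These results use eigenvectors or principal vectors. The eigenvalues alone allow any nonincreasing convergence curve [13].

If $L_\epsilon$ is the boundary length of the pseudospectrum $\Lambda_\epsilon(A):=\{z:\|(z-A)^{-1}\|\ge1/\epsilon\}$, then [20]

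$$\psi_n(A)\le\frac{L_\epsilon}{2\pi\epsilon}\,\mu_n(\Lambda_\epsilon(A)). \tag{3.2}$$

Embree [9] shows by examples that (3.1), (3.2) and the field of values bound can each fail to be descriptive. Moreover, $\psi_n(A)$ can exceed the relative residual of every run [10, 27].

Matrices with identical pseudospectra can have different norms [15] and essentially unrelated norms of powers [23]. Counterexamples exist even with simple eigenvalues [24]. If all singular values of $z-A$ and $z-A'$ agree exactly for all $z$, then $\|p(A)\|$ and $\|p(A')\|$ agree up to $\sqrt N$ [11]. Theorem 6.2 needs only an inequality for the smallest singular value.

Building on [14], Liesen [18] bounds the residual norms through the largest spectral gap of a unitary factor of an Arnoldi Hessenberg matrix; see also [6]. Carpentieri [4] determines the best bounds of this form and the exact range of final gaps compatible with an incomplete run.

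Finally, for Hermitian matrices Beckermann and Kuijlaars [2, 3] describe superlinear convergence asymptotically by a constrained problem of potential theory. Section 7 gives a nonasymptotic counterpart for nonnormal matrices.

## 4 A resolution of the identity

Let $P(z)$ be the orthogonal projector onto $\{x\in\mathcal K:(z-H)x\in\mathrm{range}(B)\}$. For $z\notin\Lambda(A)$, this space is the range of $(z-A)^{-1}B$. We show that no vector is nearly orthogonal to all of these spaces, unless $C(A,B)$ is large.

Suppose that $\mathrm{range}(B)\neq\mathcal K$. Let the $q\le d-1$ columns of $Z$ be an orthonormal basis of the orthogonal complement of $\mathrm{range}(B)$ in $\mathcal K$, and put

$$D(z):=Z^H(z-H).$$

The smallest singular value of $D(z)$ is $\delta(z)>0$. Hence $D^+:=D^H(DD^H)^{-1}$ is smooth on all of $\mathbf C$, and

$$\|D^+(z)\|=1/\delta(z),\qquad P=I-D^+D,\qquad (DD^H)^{-1}=(D^+)^HD^+. \tag{4.1}$$

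**Lemma 4.1** *Suppose that $\mathrm{range}(B)\neq\mathcal K$. For every $R>\|H\|$,*

$$I=\frac1{2\pi i}\oint_{|z|=R}P(z)(z-H)^{-1}dz+\frac1\pi\int_{|z|\le R}P(z)Z(DD^H)^{-1}Z^H\,d^2z. \tag{4.2}$$

*Furthermore,*

$$\frac1\pi\int_{\mathbf C}\|D^+Z^HP\|_F^2\,d^2z=q. \tag{4.3}$$

*Proof.* Write $\bar\partial=\partial/\partial\bar z$. We have $\bar\partial D=0$ and $\bar\partial D^H=Z$. Therefore

$$\bar\partial D^+=Z(DD^H)^{-1}-D^H(DD^H)^{-1}DZ(DD^H)^{-1}=PZ(DD^H)^{-1},$$

and Green's theorem gives

$$\frac1{2\pi i}\oint_{|z|=R}D^+dz=\frac1\pi\int_{|z|\le R}PZ(DD^H)^{-1}d^2z. \tag{4.4}$$

On the circle, $(z-H)^{-1}Z$ is a right inverse of $D$, so that $D^+=(I-P)(z-H)^{-1}Z$. The left hand side of (4.4) is thus

$$Z-\frac1{2\pi i}\oint_{|z|=R} P(z-H)^{-1}Z\,dz.$$

This proves (4.2) on the range of $Z$. For $x\in\mathrm{range}(B)$ we have $Z^Hx=0$ and $P(z-H)^{-1}x=(z-H)^{-1}x$, so (4.2) holds on $x$ as well.

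Next, multiply (4.4) by $Z^H$ from the left and take traces. By (4.1), the integrand on the right becomes $\|D^+Z^HP\|_F^2$. As $z\to\infty$ we have $D(z)/z\to Z^H$, and hence $zD^+(z)\to Z$. So the left hand side tends to $\mathrm{tr}(Z^HZ)=q$ as $R\to\infty$. □

**Theorem 4.2** *Under the general assumptions, every $y\in\mathcal K$ satisfies*

$$\|y\|\le C(A,B)\max_{|z|\le2\|H\|}\|P(z)y\|.$$

*Proof.* If $\mathrm{range}(B)=\mathcal K$, then $P=I$. Otherwise $H\ne0$. Denote the maximum by $M$, take $R=2\|H\|$, and multiply (4.2) by $y^H$. The first term has norm at most $MR/(R-\|H\|)=2M$.

In the second term we use $y^HP=(Py)^HP$ and (4.1). Its norm is at most

$$\frac M\pi\int_{|z|\le R}\frac{\|D^+Z^HP\|_F}{\delta(z)}\,d^2z\le M\sqrt q\;\theta(A,B),$$

by the Cauchy–Schwarz inequality and (4.3). □

**Remark 4.3** The formula for $\bar\partial D^+$ is a case of the derivative of the pseudoinverse [12]. Area integrals of this kind underlie the functional calculus of Dyn'kin [7]. The integrand in (4.3) is the curvature of the bundle $\ker D(z)$, in the sense of Cowen and Douglas [5]. Kwon and Treil [17] use such curvatures to characterize the contractions similar to a backward shift.

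## 5 Two-sided bounds on GMRES residual norms

**Definition 5.1** *Let $\mathcal F(A,B)$ be the set of rows $f=[f_1,\dots,f_k]$ of rational functions such that, for all but finitely many $z$,*

$$|f(z)c|\le\|(z-A)^{-1}Bc\|\quad\text{for all }c\in\mathbf C^k.$$

*For $n\ge0$ we define*

$$\beta_n(A,B):=\sup\{|\alpha|:\ f\in\mathcal F(A,B),\ f_1(z)=\alpha/z+O(z^{-n-2})\text{ as }z\to\infty\}.$$

For $k=1$ this is the scalar problem

$$\beta_n(A,r_0)=\sup\{|\alpha|:\ f\text{ rational},\ |f(z)|\le\|(z-A)^{-1}r_0\|,\ f(z)=\alpha/z+O(z^{-n-2})\}. \tag{5.1}$$

The value (5.1) is monotone and homogeneous in the weight $\|(z-A)^{-1}r_0\|$. An estimate of the weight up to a factor therefore gives all $\beta_n$ up to the same factor.

**Lemma 5.2** *If $\|y\|\le1$, then $y^H(z-A)^{-1}B\in\mathcal F(A,B)$. Conversely, every $f\in\mathcal F(A,B)$ has the form $f(z)=y^H(z-A)^{-1}B$ with $y\in\mathcal K$ and $\|y\|\le C(A,B)$.*

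*Proof.* The first claim is the Cauchy–Schwarz inequality.

Let $f\in\mathcal F(A,B)$. For a polynomial $p(z)=\sum p_jz^j$ with $p_j\in\mathbf C^k$, put $Sp:=\sum A^jBp_j$. The map $S$ is onto $\mathcal K$, and $(z-A)^{-1}(Bp(z)-Sp)$ is a polynomial. If $Sp=0$, then $|f(z)p(z)|$ is bounded by the norm of a polynomial, so $fp$ has no poles and $\oint fp\,dz=0$. Hence there is a $y\in\mathcal K$ with

$$\frac1{2\pi i}\oint f(z)p(z)\,dz=y^HSp\quad\text{for all }p.$$

Taking monomials for $p$ and using $f(\infty)=0$, we obtain $f(z)=y^H(z-A)^{-1}B$.

The inequality in Definition 5.1 now says that $\|P(z)y\|\le1$ for all but finitely many $z$. By continuity this holds for all $z$, and Theorem 4.2 applies. □

We can now prove our main result.

**Theorem 5.3** *Let $A$ be any square matrix, and let $B$ be any matrix with first column $r_0\ne0$. Then*

$$\frac{\beta_n(A,B)}{C(A,B)}\le\|r_n\|\le\beta_n(A,B)\qquad\text{for all }n\ge0. \tag{5.2}$$

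*In particular, suppose that a second pair $A',r_0'$, of any dimension, satisfies $\|(z-A')^{-1}r_0'\|\le K\|(z-A)^{-1}r_0\|$ outside the two spectra. Then $\|r_n'\|\le K\,C(A,r_0)\|r_n\|$ for all $n$.*

*Proof.* The first entry of $y^H(z-A)^{-1}B$ is $\sum_{j\ge0}(y^HA^jr_0)z^{-j-1}$. It has the form $\alpha/z+O(z^{-n-2})$ exactly when $y\perp AK_n(A,r_0)$, and then $\alpha=y^Hr_0$. So (5.2) follows from (2.1) and Lemma 5.2. For the second pair, $\|r_n'\|\le\beta_n(A',r_0')\le K\beta_n(A,r_0)$. □

**Remark 5.4** The upper bound in (5.2) is elementary; the lower bound is the substance of the theorem. For $f$ as in (5.1) and $p\in\pi_n$,

$$\alpha=\frac1{2\pi i}\oint pf\,dz. \tag{5.3}$$

Moving the contour to the boundary of $\Lambda_\epsilon(A)$ shows that $\beta_n(A,r_0)/\|r_0\|$ never exceeds the right hand side of (3.2). If $A$ is normal, then $f$ has at most $d$ poles, all simple, with residues bounded by the lengths of the eigencomponents of $r_0$. In this case $C(A,r_0)$ can be replaced by $\sqrt d$.

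We next estimate the constant. Complex Gaussian vectors are understood to be circularly symmetric about their means.

**Theorem 5.5** *Suppose that $\eta_m>0$. Let $G\in\mathbf C^{N\times m}$ have independent complex Gaussian columns with arbitrary means and covariance matrices $\succeq I$. Then the pair $(A,G)$ has $d=N$ almost surely, and*

$$\mathbf E\,\theta(A,G)\le4m\sqrt N\,\big(\mathbf E\|G\|_F^2\big)^{1/2}\,\frac{\|A\|}{\eta_m}.$$

*Proof.* Scale so that $\|A\|=1$, and fix $z$. Let the columns of $Y$ be orthonormal left singular vectors for the $m$ smallest singular values of $z-A$, and put $s:=\sigma_m(Y^HG)$.

The number $s$ is at least $m^{-1/2}$ times the smallest distance of a column of $Y^HG$ from the span of the others. Given the other columns, each such distance is at least the modulus of a complex Gaussian scalar with density at most $1/\pi$. Hence

$$\mathbf P(s\le t)\le m^2t^2. \tag{5.4}$$

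Every unit vector in $\mathrm{range}(Y)$ has a component of length at least $s/\|G\|$ in $\mathrm{range}(G)$. So a unit vector $y$ with $y^HG=0$ satisfies $\|Y^Hy\|^2\le1-s^2/\|G\|^2$, and therefore

$$\|y^H(z-A)\|\ge\max\{\sigma_N(z-A),\ \eta_ms/\|G\|\}. \tag{5.5}$$

Applied at the eigenvalues, this shows that almost surely no left eigenvector is orthogonal to $\mathrm{range}(G)$. Thus $d=N$.

Put $W(z):=\delta(z)^{-2}/(1+\|G\|^2)$ and $a:=m^2/\eta_m^2\ge1$. By (5.4) and (5.5), we have $W(z)\le\sigma_N(z-A)^{-2}$ and $\mathbf P(W(z)>t)\le a/t$. Integrating over $t$,

$$\mathbf E\,W(z)\le a\big(1+\log^+\sigma_N(z-A)^{-2}\big).$$

For $|z|\le2$ all singular values of $z-A$ are at most $3$. Hence $\sigma_N(z-A)\ge\prod_j(|z-\lambda_j|/3)$, where the $\lambda_j$ are the eigenvalues of $A$, and each factor is at most one. The mean of $\log(3/|z-\lambda_j|)$ over the disk $|z|\le2$ is at most $\log\frac32+\frac12<1$. It follows that

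$$\mathbf E\,\frac1\pi\int_{|z|\le2}W\,d^2z\le4a(1+2N)\le10aN.$$

Since $\mathbf E\|G\|_F^2\ge N\ge2$, we also have $\mathbf E(1+\|G\|^2)\le\frac32\mathbf E\|G\|_F^2$. The Cauchy–Schwarz inequality gives $(\mathbf E\theta)^2\le15aN\,\mathbf E\|G\|_F^2$. □

**Corollary 5.6**

*(a) Let $A$ be nonderogatory, and let $r_0$ be complex Gaussian with any mean and covariance $\succeq s^2I$, $s>0$. Then the constant for the scalar problem (5.1) satisfies*

$$\mathbf E\,C(A,r_0)\le2+4N\,\frac{\|A\|}{\eta}\,\frac{(\mathbf E\|r_0\|^2)^{1/2}}s.$$

*For a standard complex Gaussian $r_0$, the right hand side is $2+4N^{3/2}\|A\|/\eta$.*

*(b) If $\eta_m>0$, there is one matrix $G\in\mathbf C^{N\times m}$ such that every $r_0\neq0$ satisfies*

$$C(A,[r_0,G])\le2+4(mN)^{3/2}\|A\|/\eta_m.$$

*Proof.* For (a), take $G=r_0/s$ in Theorem 5.5. For (b), take a realization of a standard complex Gaussian $G$ for which $d=N$ and $\theta(A,G)$ is at most its mean. Adding the column $r_0$ cannot decrease $\delta(z)$. □

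For nonsingular $A$, part (a) includes a fixed right hand side with a randomly perturbed initial guess. By part (b), a $2\times2$ matrix weight suffices for every run with a nonderogatory matrix.

## 6 Ideal GMRES and pseudospectra

We apply the preceding results to the operator $X\mapsto AX$ on $\mathbf C^{N\times N}$, with the Frobenius inner product and the initial residual $I$. We call this the *matrix problem*. Its space $\mathcal K$ consists of the polynomials in $A$, its weight is $\|(z-A)^{-1}\|_F$, and $\|H\|\le\|A\|$. If $A$ is nonderogatory, then $d=N$.

**Lemma 6.1** *If $A$ is nonderogatory, the matrix problem has $\delta\ge\eta/\sqrt{N+2}$ and $C\le4N\|A\|/\eta$.*

*Proof.* By continuity it suffices to bound $\delta(z)$ for $z\notin\Lambda(A)$. Let $F\in\mathcal K$ with $\mathrm{tr}\,F=0$ and $\|F\|_F=1$. By (4.1), we must find $X\in\mathcal K$ such that $(z-A)X-F$ is a multiple of $I$ and $\|X\|_F^2\le(N+2)/\eta^2$.

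Let $z-A=\sum\sigma_iu_iv_i^H$ be a singular value decomposition. Put $c:=u_N^HFu_N$ and

$$X:=(z-A)^{-1}(F-cI)=(F-cI)(z-A)^{-1}\in\mathcal K.$$

The two expressions give

$$v_i^HXu_j=\sigma_i^{-1}u_i^H(F-cI)u_j=\sigma_j^{-1}v_i^H(F-cI)v_j.$$

The entry with $i=j=N$ vanishes. We use the first formula for $i<N$, and the second for $i=N$, $j<N$. This yields

$$\eta^2\|X\|_F^2\le\|F-cI\|_F^2+\|F\|_F^2=2+N|c|^2\le N+2.$$

Finally, the bound on $\theta$ in (2.2) gives $C\le2+(2N+1)\|A\|/\eta\le4N\|A\|/\eta$. □

Let $\hat\beta_n(A)$ be the value of (5.1) with the weight $\|(z-A)^{-1}\|$. It depends only on the pseudospectra of $A$.

**Theorem 6.2** *Let $A$ be nonderogatory, and put $M:=4N^{3/2}\|A\|/\eta$. Then every polynomial $p$ satisfies*

$$\|p(A)\|\le\sup\Big\{\Big|\frac1{2\pi i}\oint pf\,dz\Big|:\ f\text{ rational},\ |f(z)|\le\|(z-A)^{-1}\|\Big\}\le M\|p(A)\|. \tag{6.1}$$

*Moreover,*

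$$\hat\beta_n(A)/M\le\psi_n(A)\le\hat\beta_n(A)\qquad\text{for all }n\ge0. \tag{6.2}$$

*If $A'$ is any square matrix with $\Lambda_\epsilon(A')\subseteq\Lambda_{K\epsilon}(A)$ for all $\epsilon>0$, then $\|p(A')\|\le KM\|p(A)\|$ for all polynomials $p$.*

*Proof.* The first inequality in (6.1) follows by taking $f=y^H(z-A)^{-1}x$ with unit vectors $x$ and $y$.

Any admissible $f$ satisfies $|f(z)|\le\|(z-A)^{-1}\|_F$. By Lemmas 5.2 and 6.1, $f(z)=\mathrm{tr}(Y^H(z-A)^{-1})$ with $\|Y\|_F\le4N\|A\|/\eta$. Hence

$$\Big|\frac1{2\pi i}\oint pf\,dz\Big|=|\mathrm{tr}(Y^Hp(A))|\le\|Y\|_F\sqrt N\,\|p(A)\|.$$

This proves (6.1) and, by (5.3), the lower bound in (6.2).

By the Hahn–Banach theorem there is a linear functional $L$, of norm at most one for the spectral norm, with $L(I)=\psi_n(A)$ and $L(A^j)=0$ for $1\le j\le n$. The function $f(z)=L((z-A)^{-1})$ gives the upper bound in (6.2).

The assumption on $A'$ means that $\|(z-A')^{-1}\|\le K\|(z-A)^{-1}\|$. So $K^{-1}y^H(z-A')^{-1}x$ is admissible in (6.1) for all unit vectors $x$ and $y$. □

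The same argument shows that a run can fall far below ideal GMRES only if it is close to having $d<N$.

**Corollary 6.3** *Suppose that $B=r_0$ and $d=N$. Then for all $n$,*

$$\frac{\delta^2}{28\sqrt N\,\|A\|^2}\,\psi_n(A)\le\frac{\|r_n\|}{\|r_0\|}\le\psi_n(A).$$

*Proof.* Scale so that $\|A\|=\|r_0\|=1$, and put $w:=\|(z-A)^{-1}r_0\|$. Let $|z|\le2$, so that $w\ge1/3$. For a unit vector $x$ put $x':=D^+Z^Hx$. Then $\|x'\|\le1/\delta$, and $(z-A)x'=x+\alpha r_0$ with $|\alpha|\le4/\delta$. Hence

$$\|(z-A)^{-1}x\|\le\frac1\delta+\frac{4w}\delta\le\frac{7w}\delta.$$

For $|z|\ge2$ we have $\|(z-A)^{-1}\|\le1/(|z|-1)\le3w$.

Thus, for unit vectors $x$ and $y$, Lemma 5.2 and (2.2) give $y^H(z-A)^{-1}x=\tilde y^H(z-A)^{-1}r_0$ with $\|\tilde y\|\le28\sqrt N/\delta^2$. It follows that $\|p(A)\|\le28\sqrt N\delta^{-2}\|p(A)r_0\|$ for all $p$. □

## 7 Reduction factors

We now express the bounds through reduction factors. Let $B=r_0$ and $d\ge2$, and suppose that $H$ is nonsingular. This is the condition $r_0\in AK_d(A,r_0)$ of [18], and it holds whenever $A$ is nonsingular. Put

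$$\chi(z):=\det(z-H),\qquad g(z):=\chi(z)(z-H)^{-1}r_0,\qquad \Phi(z):=\|g(z)\|.$$

Since $r_0$ is cyclic for $H$, the entries of $g$ form a basis of the polynomials of degree less than $d$.

For $0\le t\le d-1$, let $V(t)$ be the supremum of $v(0)$ over all subharmonic functions $v$ on $\mathbf C$ with

$$v\le\log\frac{\Phi}{\Phi(0)},\qquad v(z)\le(d-1-t)\log|z|+O(1)\quad\text{as }z\to\infty. \tag{7.1}$$

This is the obstacle form of a constrained equilibrium problem as in [2], with $\Phi$ in place of the characteristic polynomial.

The function $V$ is finite, since small constants satisfy (7.1). It is nonincreasing, and $V(0)=0$ because $\log\Phi$ is subharmonic. Convex combinations of admissible functions show that $V$ is concave. The numbers $\gamma_j:=e^{V(j)-V(j-1)}$ therefore satisfy

$$1\ge\gamma_1\ge\gamma_2\ge\dots\ge\gamma_{d-1}>0. \tag{7.2}$$

We need the following case of the Ohsawa–Takegoshi extension theorem [22, 21]. *There is an absolute constant $c_0$ such that, for every subharmonic $v$ on $\mathbf C$ with $v(0)>-\infty$, some entire function $u$ satisfies*

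$$u(0)=e^{v(0)},\qquad\int_{\mathbf C}\frac{|u|^2e^{-2v}}{(1+|z|^2)^2}\,d^2z\le c_0. \tag{7.3}$$

Below, $c$ and $c'$ denote positive absolute constants that may change from line to line.

**Theorem 7.1** *Suppose that $B=r_0$, that $d\ge2$, and that $H$ is nonsingular. Then for $0\le n<d$,*

$$\frac{c\,\delta^2}{d^{3/2}\,\kappa(H)\,\|H\|^2}\;\gamma_1\cdots\gamma_n\le\frac{\|r_n\|}{\|r_0\|}\le\kappa(H)\,\gamma_1\cdots\gamma_n. \tag{7.4}$$

*Proof.* Scale so that $\|H\|=\|r_0\|=1$. Then

$$1\le\Phi(0)/|\chi(0)|=\|H^{-1}r_0\|\le\kappa(H). \tag{7.5}$$

For the upper bound, put $u(z):=r_n^HHg(z)/\|r_n\|$. Then $|u|\le\Phi$ and $|u(0)|=|\chi(0)|\,\|r_n\|$. Since $r_n\perp AK_n(A,r_0)$, we have $u/\chi=O(z^{-n-1})$, so $\deg u\le d-1-n$. Thus $\log(|u|/\Phi(0))$ satisfies (7.1) with $t=n$, and (7.5) gives the claim.

For the lower bound, let $v$ satisfy (7.1) with $t=n$ and $v(0)>-\infty$, and take $u$ from (7.3). The integral of $|u|^2|z|^{-2(d-n)-2}$ near infinity is finite. Hence $u$ is a polynomial of degree at most $d-1-n$.

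In the orthonormal basis $[r_0,Z]$, the entries of $g(z)$ are, up to sign, the maximal minors of $D(z)$. By the Cauchy–Binet formula, $\Phi(z)$ is the product of the $d-1$ singular values of $D(z)$. Each of them is $1$-Lipschitz in $z$ and at least $\delta$. Therefore $\Phi(\zeta)\le e\,\Phi(z)$ for $|\zeta-z|\le\delta/d$. We average $|u|^2$ over this disk and use (7.1) and (7.3) to obtain

$$|u(z)|\le\frac{c'd}{\delta}\,\frac{\Phi(z)}{\Phi(0)}\qquad\text{for }|z|\le2.$$

Write $u=y^Hg$. Since $g(z)\ne0$ spans $\ker D(z)$, we have $\|P(z)y\|=|u(z)|/\Phi(z)$. Theorem 4.2 and (2.2) give

$$\|y\|\le\frac{c'd^{3/2}}{\delta^2\,\Phi(0)}.$$

The degree bound on $u$ means that $y\perp K_n(A,r_0)$. Also $H^{-1}(r_0-r_n)\in K_n(A,r_0)$. Hence

$$e^{v(0)}=|\chi(0)|\,|y^HH^{-1}r_0|=|\chi(0)|\,|y^HH^{-1}r_n|\le\frac{c'd^{3/2}}{\delta^2}\,\kappa(H)\|r_n\|,$$

where we used (7.5). Now take the supremum over $v$. □

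The factor $\kappa(H)$ in the upper bound equals the factor $\kappa(R)$ in Liesen's QR-based bound [18]. In (7.4) the reduction factor may change from step to step, and there is a lower bound of the same form.

For ideal GMRES, define $\hat V$ and $\hat\gamma_1\ge\dots\ge\hat\gamma_{N-1}$ in the same way, with $d=N$ and with $\Phi$ replaced by

$$\hat\Phi(z):=\|\mathrm{adj}(z-A)\|=\prod_{j=1}^{N-1}\sigma_j(z-A).$$

**Theorem 7.2** *If $A$ is nonsingular and nonderogatory, then for $0\le n<N$,*

$$\frac{c\,\eta^2}{N^3\kappa(A)\|A\|^2}\;\hat\gamma_1\cdots\hat\gamma_n\le\psi_n(A)\le N\kappa(A)\,\hat\gamma_1\cdots\hat\gamma_n.$$

*Proof.* Apply Theorem 7.1 to the matrix problem. There $\|H\|\le\|A\|$, $\kappa(H)\le\kappa(A)$, and $\delta^2\ge\eta^2/(2N)$ by Lemma 6.1. The relative residual norm lies between $\psi_n(A)/\sqrt N$ and $\psi_n(A)$. Finally, $\Phi(z)=\|\mathrm{adj}(z-A)\|_F$ lies between $\hat\Phi(z)$ and $\sqrt N\hat\Phi(z)$, so that $|V-\hat V|\le\log\sqrt N$. □

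A small perturbation can move the eigenvalues of $A$ a long way, but it changes $\hat\Phi$ little. This gives relative stability of the whole curve.

**Corollary 7.3** *Let $A$ be nonsingular and nonderogatory, and put*

$$\varepsilon_0:=\tfrac12\min\{\eta/N,\ \sigma_N(A)\},\qquad M_0:=c'N^4\kappa(A)^2\|A\|^2/\eta^2.$$

*If $\|E\|\le\varepsilon_0$, then for $0\le n<N$,*

$$\psi_n(A+E)/M_0\le\psi_n(A)\le M_0\,\psi_n(A+E).$$

*Proof.* The matrix $A+E$ has norm at most $\frac32\|A\|$, condition number at most $3\kappa(A)$, and distance at least $\eta/2$ from the derogatory matrices. For $j<N$, the perturbation changes $\log\sigma_j(z-A)$ by at most $1/N$. So it changes $\log\hat\Phi$ by at most $1$ and $\hat V$ by at most $2$. Apply Theorem 7.2 to both matrices. □

**Remark 7.4** Under the same assumptions, let $\tau:=\varepsilon_0/(4\|A\|)$ and $E:=\tau\|A\|G$, where $G$ has independent centered complex Gaussian entries of variance $1/N$. By [1, Theorem 1.4], with probability at least $1-12/N$ we have $\|G\|\le4$, and $A+E$ has eigenvector condition number at most $N^2/\tau$. On this event, (3.1) and Corollary 7.3 give, for $0\le n<N$,

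$$\mu_n(\Lambda(A+E))/M_0\le\psi_n(A)\le(M_0N^2/\tau)\,\mu_n(\Lambda(A+E)).$$

Thus the eigenvalues of $A+E$ describe ideal GMRES for $A$ from both sides.

## 8 Examples

**Example 8.1 (Upwind matrices)** Let $A$ be lower bidiagonal with subdiagonal entries $-1$ and diagonal $1\le a_1\le\dots\le a_N$. If two $a_j$ coincide, $A$ is defective. Otherwise the residue at $a_1$ of the $(N,1)$ entry of the resolvent shows that $\kappa(X)\ge(a_N-a_1)^{1-N}$.

For any $z$, the indices with $|z-a_j|<1$ form an interval. Let $x$ vanish at the last index of this interval, with no condition if the interval is empty. Put $\xi:=(z-A)x$ and $x_0:=0$. Then $|x_j|\le|x_{j-1}|+|\xi_j|$ outside the interval, and $|x_{j-1}|\le|x_j|+|\xi_j|$ inside it. Hence $\|x\|_\infty\le\|\xi\|_1$. This proves $\eta\ge1/N$ and, for $z=0$, $\|A^{-1}\|\le N$.

So the constants in Theorems 6.2 and 7.2 are polynomial in $N$ and $a_N$. The nonzero entries of $\mathrm{adj}(z-A)$ have the form $\pm\prod_{l\notin[j,i]}(z-a_l)$ with $i\ge j$. Up to a factor $N$, $\hat\Phi(z)$ is therefore the product of the $N-1$ largest of the numbers $\max\{|z-a_l|,1\}$. In effect, ideal GMRES sees each eigenvalue spread uniformly over a circle of radius one.

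In the remaining examples $A=I-T$, where $Te_j=t_je_{j+1}$ with $0<t_j\le1$ for $j<N$, and $Te_N=0$. For $r_0=e_i$ the vectors $T^je_i$ are orthogonal. Hence, for $n\le N-i$,

$$\|r_n\|^{-2}=\sum_{j=0}^n\|T^je_i\|^{-2},\qquad \frac{\|T^ne_i\|}{\sqrt{n+1}}\le\|r_n\|\le\|T^ne_i\|. \tag{8.1}$$

To estimate $\delta(z)$, put $\zeta:=z-1$, $\xi:=y^H(z-A)$, $y_{N+1}:=0$ and $t_N:=t_{N-1}$. Then $\xi_j=\zeta\bar y_j+t_j\bar y_{j+1}$, so that

$$|y_{j+1}|\le|y_j|+\frac{|\xi_j|}{t_j}\ \text{ if }|\zeta|\le t_j,\qquad |y_j|\le|y_{j+1}|+\frac{|\xi_j|}{t_j}\ \text{ if }|\zeta|\ge t_j. \tag{8.2}$$

**Example 8.2 (Dependence on the initial guess)** Let $N=2\ell\ge4$, let $t_j=1/4$ for $j\le\ell$ and $t_j=1/2$ for $j>\ell$, and let $r_0=e_1+e_{\ell+1}$. Then $\kappa(A)\le3$, $d=N$, and $(T^\ell-4^{-\ell}I)r_0=-4^{-\ell}e_1$. Using also (8.1) with $i=N-n$, we find for $\ell\le n<N$ that

$$\|r_n\|\le\tfrac43\,4^{-n},\qquad\psi_n(A)\ge2^{\ell-1}4^{-n}/\sqrt N.$$

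Every bound that ignores $r_0$ is therefore too large by an exponential factor. By Corollary 6.3, $\delta$ is exponentially small.

Nevertheless $\theta$ is polynomially bounded. Put $\omega:=-4\zeta$. If $y\perp r_0$, the first $\ell$ equations for $\xi$ give

$$|1+\omega^\ell|\,|y_1|\le4\max\{1,|\omega|^\ell\}\,\|\xi\|_1.$$

Let $\rho$ be the distance from $z$ to the $\ell$ points where $\omega^\ell=-1$. Partial fractions give $|1+\omega^\ell|^{-1}\le1/(4\rho)$. Hence $|y_1|=|y_{\ell+1}|\le(4+1/\rho)\|\xi\|_1$, and (8.2) yields

$$1/\delta(z)\le N(8+1/\rho).$$

Where $\rho\le4^{-N}$ we use instead $1/\delta(z)\le\|(z-A)^{-1}\|\le8\cdot4^N$. Integration gives $\theta=O(N^2)$. So the scalar bound (5.1) is correct up to $O(N^{5/2})$ at every step.

**Example 8.3 (The condition numbers are needed)** Let $N=2\ell$ and $r_0=e_1$, and let all $t_j=1$ except $t_\ell=\varepsilon<1$. Then $\|r_\ell\|\le\psi_\ell(A)\le\|T^\ell\|=\varepsilon$.

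For $y\perp r_0$ we solve the equations for $\xi$ forwards if $|\zeta|\le1$ and backwards otherwise. This gives $\|y\|_\infty\le\|\xi\|_1/\varepsilon$. By interlacing of singular values, $\eta\ge\delta\ge\varepsilon/N$.

The weight $\|(z-A)^{-1}e_1\|$ dominates $|\zeta|^{-j}$ for $1\le j\le\ell$, and also $\varepsilon|\zeta|^{-2\ell}$. By a weighted geometric mean, it dominates $\varepsilon^{1/\ell}|\zeta|^{-\ell-1}$. Thus

$$f(z)=-\alpha\sum_{j=1}^{\ell+1}(1-z)^{-j}=\frac\alpha z\big(1-(1-z)^{-\ell-1}\big),\qquad\alpha:=\frac{\varepsilon^{1/\ell}}{\ell+1},$$

is admissible in (5.1) for $n=\ell$, and $\hat\beta_\ell\ge\beta_\ell\ge\alpha$. Now let $\varepsilon\to0$. We see that the first powers of $\theta$ in (5.2) and of $\|A\|/\eta$ in (6.2) cannot be replaced by any power below $1-2/N$, whatever the dependence on $N$.

**Example 8.4 (All log-concave curves occur)** Let $1\ge t_1\ge\dots\ge t_{N-1}>0$ and $r_0=e_1$. Then $\kappa(A)\le2N$, and (8.2) gives $\delta\ge t_{N-1}/N$. By (8.1), $\|r_n\|$ equals $t_1\cdots t_n$ up to a factor $\sqrt N$.

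This is a converse to Theorem 7.1. Every nonincreasing curve is possible for GMRES [13]. If $\kappa(H)$ and $\|H\|/\delta$ are polynomially bounded, however, then up to polynomial factors only log-concave curves occur. All log-concave curves whose reduction factors are at least inverse polynomial do occur in this sense.

## 9 Conclusions

The GMRES residual norms equal, up to the factor $C(A,B)$, the values of an extremal problem with pointwise constraints given by the resolvent. For nonderogatory matrices, scalar weights describe ideal GMRES and runs with complex Gaussian initial residuals. Their accuracy is controlled by the distance to the derogatory matrices, however ill conditioned the eigenvectors are.

The results have limits. They are tools for a priori analysis, since evaluating the weights numerically costs more than a GMRES run. If $z-A$ has many tiny singular values at a single point, then Corollary 5.6 needs a matrix weight of correspondingly large order. We have not optimized the powers of $N$, and we have not treated real Gaussian vectors.
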